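# The Spacey Random Surfer: a Short Proof of Convergence for α ≤ 1/(m − 1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spacey random surfer follows a higher-order Markov chain, but it replaces the older states of its history with random draws from its past, and it teleports with probability $1-\alpha>0$. For a transition hypermatrix of order $m$ and $\alpha<1/(m-1)$, Benson, Gleich, and Lim showed that the fractions of time spent in the states converge to a unique tensor eigenvector. Their argument passes through Euler's method, a differential equation, and a stochastic approximation theorem. We give a direct proof from the martingale strong law and one scalar inequality. It also covers $\alpha=1/(m-1)$, and it gives convergence of the differential equation and of Euler's method with step size at most one. An example shows that the larger range of step sizes originally stated is incorrect. We also prove directly that a spacey random walk tracks its differential equation when its transition matrices have unique stationary distributions on the whole closed simplex.

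## 1. Random surfers, tensor eigenvectors, and stationary distributions

A Markov chain chooses its next state by looking at the current one, and a second-order chain looks at the last two. The *spacey random walk* of Benson, Gleich, and Lim [2017] uses the probability table of a second-order chain but does not remember its second last state. It substitutes a state sampled from its whole past. The *spacey random surfer* takes such a step with probability $\alpha$, and otherwise jumps to a state drawn from a fixed distribution $\mathbf v$.

Here is a small example on two states:

$$
\mathbf R=\left[\begin{array}{cc|cc}1&0&0&0\\0&1&1&1\end{array}\right],\qquad \mathbf v=\begin{bmatrix}1\\0\end{bmatrix}.
$$

The table $\mathbf R$ leads to state 1 exactly when the current and sampled states are both 1. If the surfer spends a fraction $x$ of its time in state 1, we expect that $x=\alpha x^2+1-\alpha$. For $\alpha\le 1/2$, the only root in $[0,1]$ is $x=1$. For $1/2<\alpha<1$, there is a second one. We will see that this one equation governs every second-order surfer with $\alpha\le1/2$.

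For a general hypermatrix of order $m$, the candidate limits are stochastic $z$ eigenvectors of the kind studied by Li and Ng [2014]. Gleich, Lim, and Yu [2015] proved that the candidate is unique when $\alpha<1/(m-1)$. The convergence theorem of Benson et al. [2017, Theorem 5.6] says that, in this range, the surfer converges to it, as do an associated differential equation and its Euler discretization. (Theorem numbers refer to the arXiv version.) This is the theorem we reprove.

The original proof combines the uniqueness result with an inequality for Kronecker products to show that Euler's method contracts. It lets the step size vanish to reach the differential equation. It then relies on a theorem of Benaïm [1997] to return to the random process. Results of that last kind are usually proved through the Poisson equation of a Markov chain, and Prado and Rosales [2026] give a recent streamlined treatment. Two related approaches also use contraction. For $m=3$, Fasino and Tudisco [2020] use ergodicity coefficients to prove convergence of a recursion on pairs of stochastic vectors that models the walk. Mailler and Steiner [2025] combine these coefficients with random acyclic graphs to obtain convergence in probability for urns with multiple draws.

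Our proof needs no contraction, fixed point theorem, or differential equation. We take the entrywise lower limit of the occupation vector and show that its entries sum to one. The ingredients have precedents. Meini and Poloni [2018] summed the entries of the eigenvector equation and used its minimal nonnegative solution to prove uniqueness for $m=3$ and $\alpha\le1/2$. Our Lemma 3.1 adapts their argument, whose scalar core is the extinction criterion for Galton–Watson processes. Passing eventual bounds through a monotone map is a familiar device in stochastic approximation [Tsitsiklis, 1994]. Our contribution is to apply these ideas directly to the sample path.

Section 2 defines the process. Section 3.1 contains the entire proof that the surfer converges for $\alpha<1$ and $\alpha\le1/(m-1)$. Section 3.2 treats the differential equation and Euler steps $0<h\le1$. The original theorem also allows some steps $h>1$, but its proof uses $h\le 1$, and Section 3.3 gives a counterexample to the larger range. Section 4, which the main proof does not use, revisits the link between a general spacey random walk and its differential equation.

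## 2. The spacey random surfer

Let $\Delta$ be the set of stochastic vectors in $\mathbb R^N$, let $\mathbf e$ be the vector of ones, and let $\mathbf e_i$ be the $i$th unit vector. All norms are 1-norms. Inequalities, minima, and lower limits of vectors are entrywise.

Fix $m\ge2$, a vector $\mathbf v\in\Delta$, and $\alpha\in[0,1]$. Let $\mathbf R$ be the $N\times N^{m-1}$ column-stochastic flattening of an order-$m$ transition hypermatrix. For nonnegative vectors $\mathbf x$ and $\mathbf y$, which need not be stochastic, define

$$
\mathbf M(\mathbf x)=\mathbf R\,(\underbrace{\mathbf x\otimes\cdots\otimes\mathbf x}_{m-2\text{ terms}}\otimes\,\mathbf I),\qquad
T(\mathbf x,\mathbf y)=\alpha\,\mathbf M(\mathbf x)\mathbf y+(1-\alpha)\mathbf v .
$$

The map $T$ is continuous, nondecreasing in both arguments, and affine in the second. Because $\mathbf R$ is column-stochastic,

$$
\|T(\mathbf x,\mathbf y)\|=\alpha\|\mathbf x\|^{m-2}\|\mathbf y\|+1-\alpha. \tag{2.1}
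$$

The surfer starts at any state $X(0)$ and keeps the *occupation vector*

$$
\mathbf w(n)=\frac1{n+N}\Bigl(\mathbf e+\sum_{s=1}^n\mathbf e_{X(s)}\Bigr).
$$

With probability $\alpha$, it samples $m-2$ states independently from $\mathbf w(n)$ and moves according to the column of $\mathbf R$ indexed by these states and $X(n)$. Otherwise it jumps according to $\mathbf v$. Thus, given the past, $X(n+1)$ has distribution $T(\mathbf w(n),\mathbf e_{X(n)})$. The case $\alpha=1$ is the spacey random walk. The eigenvector equation is

$$
\mathbf x=T(\mathbf x,\mathbf x),\qquad \mathbf x\in\Delta. \tag{2.2}
$$

We use one fact from probability: the averages of a bounded martingale difference sequence tend to zero almost surely. (This follows from the Azuma–Hoeffding inequality and the Borel–Cantelli lemma.) It gives, almost surely,

$$
\sum_{s=0}^{n-1}\Bigl(\mathbf e_{X(s+1)}-T(\mathbf w(s),\mathbf e_{X(s)})\Bigr)=o(n). \tag{2.3}
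$$

## 3. Limiting distributions and computation

### 3.1. Convergence of the occupation vector

We do not know in advance that $\mathbf w(n)$ has a limit, but it always has a lower limit. That vector may have lost mass, and we can only expect it to satisfy (2.2) as an inequality. Accordingly, call $\mathbf u\ge0$ a *supersolution* if

$$
\|\mathbf u\|\le1\qquad\text{and}\qquad \mathbf u\ge T(\mathbf u,\mathbf u).
$$

For small $\alpha$, a supersolution cannot have lost any mass.

**Lemma 3.1.** *Suppose that $\alpha<1$ and $\alpha\le1/(m-1)$. Then there is at most one supersolution, and any supersolution solves (2.2).*

*Proof.* Let $\mathbf u$ be a supersolution and put $r=\|\mathbf u\|$. By (2.1), $1-r\le\alpha(1-r^{m-1})$. If $r<1$, dividing by $1-r$ gives

$$
1\le\alpha(1+r+\cdots+r^{m-2}),
$$

whereas the hypotheses make the right side smaller than 1. So $r=1$. Both sides of $\mathbf u\ge T(\mathbf u,\mathbf u)$ now sum to one, so they are equal.

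By monotonicity, the minimum of two supersolutions is a supersolution. All three vectors are then stochastic, so they coincide. ∎

The next lemma places no restriction on $\alpha$.

**Lemma 3.2.** *Almost surely, $\mathbf u=\liminf_n\mathbf w(n)$ is a supersolution.*

*Proof.* Clearly $\mathbf u\ge0$ and $\|\mathbf u\|\le1$. Fix a sample path satisfying (2.3) and a number $\theta\in(0,1)$. Then $\mathbf w(s)\ge\theta\mathbf u$ for all large $s$. The averages of $\mathbf e_{X(s+1)}$ and of $\mathbf e_{X(s)}$ over $0\le s<n$ both equal $\mathbf w(n)+o(1)$. Since $T$ is monotone, and affine in its second argument,

$$
\begin{aligned}
\mathbf w(n)&=\frac1n\sum_{s<n}T(\mathbf w(s),\mathbf e_{X(s)})+o(1)
\ \ge\ \frac1n\sum_{s<n}T(\theta\mathbf u,\mathbf e_{X(s)})+o(1)\\
&=T(\theta\mathbf u,\mathbf w(n))+o(1)\ \ge\ T(\theta\mathbf u,\theta\mathbf u)+o(1).
\end{aligned}
$$

Let $n\to\infty$ and then $\theta\to1$. ∎

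Together, the two lemmas give the main result.

**Theorem 3.3.** *Suppose that $\alpha<1$ and $\alpha\le1/(m-1)$. Then (2.2) has exactly one solution $\mathbf x^*$, and from any starting state, $\mathbf w(n)\to\mathbf x^*$ almost surely.*

*Proof.* By Lemma 3.2, a supersolution exists. Every solution of (2.2) is a supersolution, so Lemma 3.1 shows that (2.2) has a unique solution $\mathbf x^*$ and that $\liminf\mathbf w(n)=\mathbf x^*$ almost surely. For each $i$,

$$
\limsup_n w_i(n)\le1-\sum_{j\ne i}\liminf_n w_j(n)=x_i^*.\qquad ∎
$$

By (2.1), a stochastic supersolution solves (2.2) whatever the value of $\alpha$. So Lemma 3.2 also identifies the possible limits of every spacey random walk, with no irreducibility assumption.

**Corollary 3.4.** *For any $\mathbf R$ and any $\alpha\in[0,1]$, almost surely on the event that $\mathbf w(n)$ converges, its limit solves (2.2).*

**Remark 3.5.** For $m\ge3$, the range of $\alpha$ in Theorem 3.3 cannot be enlarged. Take $N=2$ and $\mathbf v=\mathbf e_1$, and let $\mathbf R$ lead to state 1 exactly when all $m-1$ input states are 1. Then (2.2) reads $x_1=\alpha x_1^{m-1}+1-\alpha$, which has two roots in $[0,1]$ when $\alpha>1/(m-1)$.

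### 3.2. The dynamical system and Euler's method

Let $\alpha<1$. If we freeze the occupation vector at $\mathbf x\in\Delta$, the surfer becomes a Markov chain. Its stationary distribution is the unique solution of $\mathbf y=T(\mathbf x,\mathbf y)$, namely

$$
p(\mathbf x)=(1-\alpha)\bigl(\mathbf I-\alpha\mathbf M(\mathbf x)\bigr)^{-1}\mathbf v\in\Delta .
$$

This is a smooth function of $\mathbf x$. The dynamical system and its forward Euler scheme are

$$
\frac{d\mathbf x}{dt}=f(\mathbf x):=p(\mathbf x)-\mathbf x,\qquad\qquad \mathbf x(n+1)=\mathbf x(n)+hf(\mathbf x(n)). \tag{3.1}
$$

Lemma 3.1 handles both at once.

**Theorem 3.6.** *Suppose that $\alpha<1$ and $\alpha\le1/(m-1)$. From any $\mathbf x(0)\in\Delta$, the dynamical system converges to $\mathbf x^*$, and so does the Euler scheme for every $0<h\le1$.*

*Proof.* Write $\mathbf y=p(\mathbf x)$ along the trajectory. The two equations in (3.1) are equivalent to

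$$
\mathbf x(t)=e^{-t}\mathbf x(0)+\int_0^te^{s-t}\mathbf y(s)\,ds,\qquad
\mathbf x(n)=(1-h)^n\mathbf x(0)+\sum_{s<n}h(1-h)^{n-1-s}\mathbf y(s).
$$

The right sides are convex combinations, so both trajectories exist in $\Delta$ for all time (by Picard iteration in the first case). The weight of any bounded initial time interval tends to zero. Hence $\liminf\mathbf x\ge\mathbf u:=\liminf\mathbf y$.

Taking lower limits in $\mathbf y=T(\mathbf x,\mathbf y)$ and using monotonicity and continuity gives $\mathbf u\ge T(\mathbf u,\mathbf u)$. Also $\|\mathbf u\|\le1$, so $\mathbf u=\mathbf x^*$ by Lemma 3.1. Thus $\liminf\mathbf x\ge\mathbf x^*$, and convergence follows as in Theorem 3.3. ∎

### 3.3. Step sizes larger than one

For $\alpha<1/(m-1)$, Benson et al. allow any step $h\le(1-\alpha)/(1-(m-1)\alpha)$. This bound is at least 1. Their proof replaces $|1-h|$ by $1-h$, so it applies to $h\le1$, the range of Theorem 3.6. The restriction matters.

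**Observation 3.7.** *The Euler scheme need not converge for all $h\le(1-\alpha)/(1-(m-1)\alpha)$. Moreover, for any $h>1$ it can leave $\Delta$.*

To see this, let every column of $\mathbf R$ equal $\mathbf v$, so that $p\equiv\mathbf v$. With $m=3$ and $\alpha=1/3$, the bound permits $h=2$. If $\mathbf v=(1/2,1/2)^T$ and $\mathbf x(0)=\mathbf e_1$, the iterates alternate between $\mathbf e_1$ and $\mathbf e_2$ forever. If instead $\mathbf v=\mathbf e_1$ and $\mathbf x(0)=\mathbf e_2$, then $x_2(1)=1-h<0$ for every $h>1$.

Our proofs did not need a rate, but taking minima also recovers the rate found by Benson et al.

**Proposition 3.8.** *Let $\alpha<1/(m-1)$ and $c=(m-2)\alpha/(1-\alpha)<1$. For $\mathbf x\in\Delta$ and $h>0$,*

$$
\|\mathbf x+hf(\mathbf x)-\mathbf x^*\|\le\bigl(|1-h|+hc\bigr)\|\mathbf x-\mathbf x^*\|.
$$

*In particular, if $h<2/(1+c)$, every Euler trajectory that stays in $\Delta$ converges geometrically.*

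*Proof.* Put $\delta=\frac12\|\mathbf x-\mathbf x^*\|$ and $\eta=\frac12\|p(\mathbf x)-\mathbf x^*\|$. The vectors $\mathbf u=\min(\mathbf x,\mathbf x^*)$ and $\mathbf z=\min(p(\mathbf x),\mathbf x^*)$ have norms $1-\delta$ and $1-\eta$, and monotonicity gives $\mathbf z\ge T(\mathbf u,\mathbf z)$. By (2.1),

$$
\eta\le\alpha\bigl(1-(1-\delta)^{m-2}(1-\eta)\bigr)\le\alpha\bigl((m-2)\delta+\eta\bigr),
$$

so $\eta\le c\delta$. Now apply the triangle inequality to $(1-h)(\mathbf x-\mathbf x^*)+h(p(\mathbf x)-\mathbf x^*)$. ∎

## 4. Relationship between the walk and the dynamical system

Benson et al. [2017, Theorem 5.2] specialize Benaïm's theorem to say that a spacey random walk tracks its dynamical system. We did not need this, but it too follows from (2.3). The proof freezes the occupation vector over a block of steps, following the heuristic of Pemantle [1992]. Averaging arguments of this kind are known in stochastic approximation; see Borkar [2006].

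In this section $\alpha=1$. This loses nothing, since a surfer is the walk with flattening $\alpha\mathbf R+(1-\alpha)\mathbf v\mathbf e^T$. Let $p(\mathbf x)$ be the stationary distribution of $\mathbf M(\mathbf x)$ when it is unique, and again put $f(\mathbf x)=p(\mathbf x)-\mathbf x$. Let $\tau_n=\sum_{i=1}^n1/(i+1)$, and let $W$ be the piecewise linear function with $W(\tau_n)=\mathbf w(n)$.

**Theorem 4.1.** *Suppose that $\mathbf M(\mathbf x)$ has a unique stationary distribution for every $\mathbf x\in\Delta$. Then $f$ generates a semiflow $\Phi$ on $\Delta$, and almost surely*

$$
\lim_{t\to\infty}\|W(t+L)-\Phi(L,W(t))\|=0,
$$

*locally uniformly in $L\ge0$. If $\Phi(L,\mathbf u)$ converges to a point $\mathbf x^*$ as $L\to\infty$, uniformly in $\mathbf u\in\Delta$, then $\mathbf w(n)\to\mathbf x^*$ almost surely and $\mathbf x^*$ solves (2.2).*

*Proof.* The matrix $\mathbf I-\mathbf M(\mathbf x)$ is injective on vectors with sum zero. Indeed, if $\mathbf M(\mathbf x)\mathbf z=\mathbf z$, then $\mathbf M(\mathbf x)\mathbf z^\pm\ge\mathbf z^\pm$ for the positive and negative parts of $\mathbf z$, with equality because the sums agree. A nonzero $\mathbf z$ with sum zero would thus give two stationary distributions. By compactness, there is a constant $C$ such that

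$$
\|\mathbf y-p(\mathbf x)\|\le C\|\mathbf y-\mathbf M(\mathbf x)\mathbf y\|\qquad\text{for all }\mathbf x,\mathbf y\in\Delta. \tag{4.1}
$$

Taking $\mathbf y=p(\mathbf x')$ shows that $p$ is Lipschitz, since $\mathbf M$ is. So $\Phi$ exists, as in Theorem 3.6. For some $\Lambda\ge0$, the map $\Phi(t,\cdot)$ has Lipschitz constant $e^{\Lambda t}$, and $\Phi(\delta,\mathbf u)=\mathbf u+\delta f(\mathbf u)+O(\delta^2)$. Constants in $O(\cdot)$ depend only on $\mathbf R$.

Fix a sample path satisfying (2.3) and a number $\delta\in(0,1]$. Let $a$ and $b$ be the largest indices with $\tau_a\le t$ and $\tau_b\le t+\delta$. As $t\to\infty$, we have $b/a\to e^\delta$. If $\mathbf y$ is the average of $\mathbf e_{X(s+1)}$ over $a\le s<b$, then

$$
\mathbf w(b)-\mathbf w(a)=\frac{b-a}{b+N}\bigl(\mathbf y-\mathbf w(a)\bigr),\qquad \frac{b-a}{b+N}\to1-e^{-\delta}.
$$

The same identity with $s$ in place of $b$ gives $\|\mathbf w(s)-\mathbf w(a)\|\le2\delta+o(1)$ throughout the block. Subtracting (2.3) at $a$ from (2.3) at $b$ therefore yields

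$$
\mathbf y=\frac1{b-a}\sum_{s=a}^{b-1}\mathbf M(\mathbf w(s))\mathbf e_{X(s)}+o(1)=\mathbf M(\mathbf w(a))\mathbf y+O(\delta)+o(1).
$$

By (4.1), $\mathbf y=p(\mathbf w(a))+O(\delta)+o(1)$. Since $W(t)=\mathbf w(a)+o(1)$ and $W(t+\delta)=\mathbf w(b)+o(1)$, we obtain

$$
\limsup_{t\to\infty}\|W(t+\delta)-\Phi(\delta,W(t))\|\le K\delta^2,
$$

with $K$ independent of $\delta$.

Now split $[t,t+L]$ into $k\ge L$ intervals of length $\delta=L/k$. The semiflow magnifies each of the $k$ errors by at most $e^{\Lambda L}$, so

$$
\limsup_{t\to\infty}\|W(t+L)-\Phi(L,W(t))\|\le KL^2e^{\Lambda L}/k .
$$

Let $k\to\infty$. The convergence is locally uniform in $L$ because $W$ and all trajectories of $\Phi$ are 2-Lipschitz in time.

Finally, $\limsup_t\|W(t)-\mathbf x^*\|\le\sup_{\mathbf u}\|\Phi(L,\mathbf u)-\mathbf x^*\|$ for every $L$. Letting $L\to\infty$ and applying Corollary 3.4 proves the last claim. ∎

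This statement differs from that of Benson et al. in two ways. First, they do not specify the sense in which the dynamical system should converge. We require uniform convergence to one point and make no claim under weaker readings. Second, they assume only *Property B*, which is uniqueness of the stationary distribution for $\mathbf x$ in the interior of $\Delta$. That assumption is too weak.

**Observation 4.2.** *Under Property B alone, the tracking conclusion of Theorem 4.1 can fail with positive probability.*

Take $N=2$ and $m=4$. Let the walker switch states if both sampled states are 1, and stay in place otherwise. The switching probability is $x_1^2$, so Property B holds and $p(\mathbf x)=(1/2,1/2)^T$ in the interior. Starting from $X(0)=2$, the walker never moves with probability

$$
\prod_{n\ge0}\Bigl(1-\frac1{(n+2)^2}\Bigr)=\frac12 .
$$

On this event, the first entry of $W(t+L)$ tends to 0, while that of $\Phi(L,W(t))$ tends to $(1-e^{-L})/2$.

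## 5. Discussion

The convergence of the spacey random surfer comes down to one inequality. The lower limit of the occupation vector has a mass $r\le1$ with $r\ge\alpha r^{m-1}+1-\alpha$. When $\alpha<1$ and $\alpha\le1/(m-1)$, this forces $r=1$. Existence, uniqueness, and almost sure convergence all follow, including at the critical value, where the contraction constant $c$ reaches one.

The argument gives no rate for the random process, and it does not address the separate two-state analysis of Benson et al. For $\alpha>1/(m-1)$, Lemma 3.2 still bounds the occupation vector from below, but the bound may have mass less than one. Deciding convergence there requires more information about $\mathbf R$ than its column sums.
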